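\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\BSTC}{\mathsf{BSTC}}
\newcommand{\WARP}{\textsf{WARP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pow}{\mathrm{Pow}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\imp}{\Longrightarrow}
\newcommand{\op}[1]{\mathsf{#1}}

\title{\bf Quantifying over menus and items:\\ The decidable prefix classes of Boolean set theory\\ with a choice correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A choice on a set $U$ selects a nonempty subset $c(A)$ of every nonempty menu $A\subseteq U$. Cantone, Giarlotta, Maugeri, and Watson proved that unquantified Boolean set theory with a symbol for $c$ has a decidable satisfiability problem under several axioms of choice consistency. We add quantifiers over items and menus. For each of the sixteen combinations of the axioms $(\alpha)$, $(\beta)$, $(\gamma)$, $(\rho)$, with $(\gamma)$ stated for arbitrary unions, we determine which prefixes containing a universal quantifier are decidable over finite and over countable ground sets. Up to initial existential quantifiers, there are exactly three cases: every prefix under \WARP; universal quantifiers over menus under quasi-transitive rationalizability; and, under no axiom, one universal quantifier over items followed by existential quantifiers over menus. Under \WARP, the known NEXPTIME bound for unquantified formulae extends to all $\exists^*\forall^*$-formulae, for which it is optimal. The second case is TOWER-complete. Except for \WARP\ beyond $\exists^*\forall^*$, the results also hold over arbitrary ground sets.
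\end{abstract}

\section{Introduction}

This paper concerns the limits of automated reasoning in \emph{rational choice theory}. An agent is described by a \emph{choice} $c$, which selects some items $c(A)\subseteq A$ from each menu $A$ of a ground set $U$. In the tradition that starts with Samuelson~\cite{Sam38}, degrees of rationality are expressed by \emph{axioms of choice consistency}. We consider the following:
\begin{itemize}[nosep]
\item the contraction axiom $(\alpha)$ of Chernoff~\cite{Che54};
\item the expansion axioms $(\beta)$ and $(\gamma)$ of Sen~\cite{Sen71};
\item the replacement axiom $(\rho)$, see~\cite{CGGW16}.
\end{itemize}
Their combinations give the standard models. The pair $(\alpha),(\beta)$ is the weak axiom of revealed preference (\WARP). The pair $(\alpha),(\gamma)$ is rationalizability, and $(\alpha),(\rho)$ is path independence~\cite{AM81}. The triple $(\alpha),(\gamma),(\rho)$ is \emph{quasi-transitive} rationalizability, that is, maximization of a strict partial order.

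Cantone, Giarlotta, Maugeri, and Watson~\cite{CGMW} (see also~\cite{CGW17}) studied the unquantified language $\BSTC$, which has Boolean set operators, singletons, and a choice symbol. They proved that satisfiability is NP-complete under no axiom and under $(\beta)$. Under $(\alpha)$ and under \WARP\ it is in NEXPTIME, and it is NP-complete when the number of choice terms is constant. A NEXPTIME procedure for rationalizable choices appears in~\cite{CGMW23}.

An unquantified formula speaks of finitely many menus. It cannot state an axiom of consistency, and so each semantics has needed its own procedure. The search for decidable extensions with quantifiers is proposed in the conclusions of~\cite{CGMW}. We are not aware of any result on it. (Work on quantified conditional logic, such as~\cite{KWW26}, also involves selection functions, but in a language with predicates of arbitrary arity.)

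Here we classify the quantifier prefixes, in the manner of the classical decision problem~\cite{BGG97}. Free variables play the role of initial existential quantifiers, so consider a prefix that begins with a universal one. Over finite or countable ground sets, satisfiability under a combination of the four axioms is decidable in exactly the following cases (Theorem~\ref{main}):
\begin{itemize}[nosep]
\item \WARP\ holds, and the prefix is arbitrary;
\item the axioms are $(\alpha),(\gamma),(\rho)$, and all quantifiers are universal and range over menus;
\item there is no axiom, and the prefix is one universal quantifier over items followed by existential quantifiers over menus.
\end{itemize}
Outside \WARP, the same classification holds over arbitrary ground sets. On infinite ground sets we read $(\gamma)$ in Sen's original form, for arbitrary unions.

Under \WARP\ we also extend the NEXPTIME bound of~\cite{CGMW} to all universal formulae, over arbitrary ground sets, and show that it is then optimal. Thus further universal axioms may be supplied as part of the input. The same is possible for quasi-transitive choices and axioms over menus, where the problem is TOWER-complete. On the other hand, the decidability results of~\cite{CGMW} for $(\alpha)$ and for $(\beta)$ do not survive a single universal quantifier of either sort, even with a constant number of choice terms.

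Several tools are classical. For arbitrary prefixes under \WARP\ we apply B\"uchi's theorems~\cite{Buc60,BS73}. The lower bounds use dominoes~\cite{Wan61,Buc62} and iterated power sets, as in~\cite{CH90}. The quotient in Theorem~\ref{qt} is the usual one for transitive modal frames of finite depth~\cite{Seg71}. Lemma~\ref{fmp} borrows the separate treatment of exceptional elements from~\cite{GKV97} and the use of random finite models from~\cite{GS83}.

Section~\ref{prelim} recalls the axioms. Section~\ref{lift} lifts finite systems of relations to consistent choices. Section~\ref{sat} proves the classification, and Section~\ref{concl} lists what remains open.

\section{Preliminaries on choice theory}\label{prelim}

\begin{definition}
A (total) \emph{choice} on a nonempty set $U$ is a map $c\colon\pow(U)\to\pow(U)$ such that $c(A)\subseteq A$ for all $A$, and $c(A)\ne\emptyset$ for $A\neq\emptyset$. We call the subsets of $U$ \emph{menus} and its elements \emph{items}.
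\end{definition}

We allow the empty menu so that every term has a value. The axioms are the following, for all menus $A,B$ and all nonempty families $\mathcal A$ of menus:
\[
\begin{array}{ll}
(\alpha) & A\subseteq B\imp A\cap c(B)\subseteq c(A),\\[2pt]
(\beta) & \big(A\subseteq B\wedge c(A)\cap c(B)\neq\emptyset\big)\imp c(A)\subseteq c(B),\\[2pt]
(\gamma) & \bigcap_{A\in\mathcal A}c(A)\subseteq c(\bigcup\mathcal A),\\[2pt]
(\rho) & c(B)\subseteq A\subseteq B\imp c(A)\subseteq c(B).
\end{array}
\]
This form of $(\rho)$ is the one derived in~\cite[Section~3.4]{CGMW}. This form of $(\gamma)$ is the one used in the proofs of~\cite[Section~3.5]{CGMW}; on finite ground sets it is equivalent to the version for two menus. For $\F\subseteq\{\alpha,\beta,\gamma,\rho\}$, an \emph{$\F$-choice} is a choice satisfying the axioms in $\F$.

For an irreflexive relation $\succ$, put $\max_\succ A=\{u\in A: w\succ u\text{ for no }w\in A\}$. The next facts are classical. We include the proof because $U$ may be infinite.

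\begin{lemma}\label{repr}
Let $c$ be a choice on $U$.
\begin{enumerate}[label=(\alph*),nosep]
\item $c$ satisfies $(\alpha),(\gamma)$ if and only if $c=\max_\succ$ for an irreflexive $\succ$. In that case, $c$ satisfies $(\rho)$ if and only if $\succ$ is transitive.
\item $c$ satisfies $(\alpha),(\beta)$ if and only if one can assign an ordinal \emph{level} to each item so that $c(A)$ always consists of the items of least level in $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clearly $\max_\succ$ satisfies $(\alpha)$ and $(\gamma)$. Conversely, let $w\succ u$ mean $u\notin c(\{u,w\})$. Then $(\alpha)$ gives $c(A)\subseteq\max_\succ A$, and $(\gamma)$ gives the other inclusion.

If $u\succ v\succ w$, then $u\ne w$ and $c(\{u,v,w\})=\{u\}$, so $(\rho)$ yields $u\succ w$. Conversely, let $\succ$ be transitive, $c(B)\subseteq A\subseteq B$, and $u\in A\setminus c(B)$. A maximal element of $\{w\in B:w\succ u\}$ belongs to $c(B)\subseteq A$, so $u\notin c(A)$.

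(b) A choice given by levels satisfies both axioms. Conversely, the axioms imply $c(A)=A\cap c(B)$ whenever $A\subseteq B$ meets $c(B)$. Put $U_\xi=c(U\setminus\bigcup_{\eta<\xi}U_\eta)$. These sets exhaust $U$, and for $A\neq\emptyset$ we get $c(A)=A\cap U_\xi$, where $U_\xi$ is the first one meeting $A$.
\end{proof}

\section{Liftings}\label{lift}

In this section $\F$ is one of the twelve sets of axioms that do not contain both $\alpha$ and $\beta$. We show that $\F$-choices can compute images of sets under binary relations.

\subsection{Gates}

\begin{definition}
Let $c$ be a choice, and write $d_T(X)=T\setminus c(T\cup X)$. The \emph{gate} $g$ with \emph{target} $T\subseteq U$ and \emph{key} $K\subseteq U$, and its \emph{side condition} $\mu_g$, depend on the \emph{kind} of $\F$ as follows:
\[
\begin{array}{c|l|l|l}
\text{kind}&\F&g(X)&\mu_g(X)\\\hline
\text{I}&\{\alpha\},\ \{\alpha,\rho\}&T\setminus c(K\cup T\cup X)&\text{true}\\
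\text{II}&\alpha\notin\F,\ \F\ne\{\gamma\}&T\cap c(K\cup T\cup X)&\emptyset\ne K\subseteq c(K\cup T\cup X)\subseteq K\cup T\\
\text{III}&\{\gamma\}&T\cap c(K\cup T\cup X)&T\subseteq c(T\cup X)\\
\text{IV}&\{\alpha,\gamma\},\ \{\alpha,\gamma,\rho\}&d_T(d_K(X))&\text{true}
\end{array}
\]
\end{definition}

Note that $g(X)\subseteq T$ in all cases. Each of the four axioms forces a form of monotonicity.

\begin{lemma}\label{mono}
Let $\F\neq\emptyset$ and let $c$ be an $\F$-choice. If $X\subseteq Y$, and $\mu_g(X)$ and $\mu_g(Y)$ hold, then $g(X)\subseteq g(Y)$. In kind IV, moreover, $g$ preserves unions of nonempty families.
\end{lemma}

\begin{proof}
Put $A=K\cup T\cup X$ and $B=K\cup T\cup Y$. In kind I, $(\alpha)$ gives $T\cap c(B)\subseteq c(A)$.

In kind II, $\F$ contains $\beta$ or $\rho$. The side conditions give $c(A)\cap c(B)\ne\emptyset$ and $c(B)\subseteq A$, so either axiom yields $c(A)\subseteq c(B)$.

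In kind III, $T\cap c(A)\subseteq c(T\cup Y)\cap c(A)\subseteq c(B)$ by $(\gamma)$.

In kind IV, $(\alpha)$ and $(\gamma)$ say that an item of $T$ is chosen from $T\cup\bigcup_iX_i$ if and only if it is chosen from every $T\cup X_i$. So $d_T$ preserves nonempty unions, and so do $d_K$ and $g$.
\end{proof}

\subsection{Lifting of networks}

\begin{definition}
A \emph{network} consists of finitely many pairwise disjoint finite nonempty sets, its \emph{layers}, and finitely many \emph{arcs}. An arc $g\colon S_g\to T_g$ joins two distinct layers and carries a relation $R_g\subseteq S_g\times T_g$. The network is \emph{acyclic} if $\bigcup_gR_g$ has no cycle. It is \emph{stratified} if the layers can be linearly ordered so that $S_g$ precedes $T_g$ for all $g$.
\end{definition}

\begin{theorem}\label{lifting}
Consider a network, assumed acyclic if $\F=\{\alpha,\gamma\}$ and stratified if $\F=\{\alpha,\gamma,\rho\}$. There are a finite set $U$ including all layers, an $\F$-choice on $U$, and sets $K_g\subseteq U$ such that, for each arc $g$, the gate with target $T_g$ and key $K_g$ satisfies
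\[
g(X)=R_g[X]\quad\text{and}\quad\mu_g(X)\qquad\text{for all }X\subseteq S_g.
\]
\end{theorem}

\begin{proof}
In kinds I--III, add to the layers a new item $k_g$ for each arc, and put $K_g=\{k_g\}$. Let $\kappa(A)$ be the set of new items in $A$. In these kinds the displayed conditions are read off directly from the definition of $c$, so we only verify the axioms.

\emph{Kind I.} Put
\[
c(A)=\begin{cases}A&\text{if }\kappa(A)=\emptyset,\\ A\setminus R_g[A]&\text{if }\kappa(A)=\{k_g\},\\ \kappa(A)&\text{if }|\kappa(A)|\ge2.\end{cases}
\]
The rejected set $A\setminus c(A)$ grows with $A$, which is $(\alpha)$. For $(\rho)$, let $c(B)\subseteq A\subseteq B$. Then $\kappa(A)=\kappa(B)$. If this set is $\{k_g\}$, no item of $S_g$ is rejected from $B$, so $R_g[A]=R_g[B]$. Hence $c(A)\subseteq c(B)$ in all three cases.

\emph{Kinds II and III.} If $\kappa(A)\ne\emptyset$, put
\[
c(A)=\kappa(A)\cup\Big(A\cap\bigcup\nolimits_{k_g\in A}R_g[A]\Big).
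\]
For such $A$ we have $c(A)\subseteq c(B)$ whenever $A\subseteq B$. This settles every instance of $(\beta)$ or $(\rho)$ with $\kappa(A)\ne\emptyset$, and every instance of $(\gamma)$ with $\kappa(\bigcup\mathcal A)\neq\emptyset$.

For the other nonempty menus, put $c(A)=A$ in kind III; then $(\gamma)$ holds. In kind II put $c(A)=\{\min A\}$ for a fixed linear order on $U$. The remaining instances of $(\beta)$ hold since $c(A)$ is a singleton. Those of $(\gamma)$ hold since a common minimum is the minimum of the union. In those of $(\rho)$, the inclusion $c(B)\subseteq A$ forces $\kappa(B)=\emptyset$, and then $\min A=\min B$.

\emph{Kind IV.} Add the sets $K_g=\{g\}\times R_g$ as new items, and put $x\succ(g,(x,y))\succ y$ for all $(x,y)\in R_g$. This relation is acyclic, so $\max_\succ$ is an $\{\alpha,\gamma\}$-choice. For $X\subseteq S_g$, the set $d_{K_g}(X)$ consists of the items $(g,(x,y))$ with $x\in X$. Hence $g(X)=R_g[X]$.

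If the network is stratified, replace $\succ$ by its transitive closure. This adds no pair inside $S_g\cup K_g$ or inside $K_g\cup T_g$, so the computation is unchanged, and $(\rho)$ holds by Lemma~\ref{repr}.
\end{proof}

\section{The satisfiability problem in presence of quantifiers}\label{sat}

\subsection{Syntax}

As in~\cite{CGMW}, \emph{terms} are built from set variables, $\emptyset$, and singletons $\{x\}$ of individual variables by means of $\cup$, $\cap$, $\setminus$, and $c(\cdot)$. Those of the form $c(T)$ are \emph{choice terms}. Unquantified formulae are propositional combinations of \emph{atoms} $T_1=T_2$ and $T_1\subseteq T_2$, and $x\in T$ abbreviates $\{x\}\subseteq T$.

A \emph{prefix} is a word $w$ over $\forall_0,\exists_0,\forall_1,\exists_1$, where $0$ refers to individual variables and $1$ to set variables. We denote by $\BSTC[w]$ the class of prenex formulae with prefix $w$ and any number of free variables. A formula is \emph{universal} if its prefix lies in $\{\forall_0,\forall_1\}^*$. Its \emph{size} is its number of symbols.

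\subsection{Semantics}

Under the \emph{$\F$-semantics}, a model of a formula consists of a set $U$, an $\F$-choice on $U$, and values of the free variables that make the formula true. Quantifiers range over $U$ and $\pow(U)$. The \emph{finite}, \emph{countable}, and \emph{general} satisfiability problems ask for a model with $U$ finite, at most countable, and arbitrary, respectively. Initial existential quantifiers can be dropped without affecting any of them.

We regard the value of an individual variable as a singleton. The \emph{profile} of an item is the set of free variables whose values contain it.

\begin{remark}\label{pull}
Let $c,c'$ be choices on $U,U'$, and let $\pi\colon U\to U'$ be onto, with $c(\pi^{-1}A)=\pi^{-1}c'(A)$ for all $A\subseteq U'$. If each variable's value in $U$ is the preimage of its value in $U'$, the same is true of each term. Since $\pi^{-1}$ is an embedding of Boolean algebras, the two assignments satisfy the same unquantified formulae.
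\end{remark}

Put $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. The class TOWER consists of the problems solvable in time $\tow(e(n))$ for an elementary function $e$. Completeness for it refers to elementary reductions~\cite{Sch16}.

\subsection{The decision problem for quantified formulae}

The rest of this section proves the following result.

\begin{theorem}\label{main}
Let $\F\subseteq\{\alpha,\beta,\gamma,\rho\}$, and let the prefix $w$ begin with a universal quantifier. Finite satisfiability for $\BSTC[w]$ under the $\F$-semantics is decidable if and only if one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item $\alpha,\beta\in\F$;
\item $\F=\{\alpha,\gamma,\rho\}$ and $w\in\forall_1^{\,*}$;
\item $\F=\emptyset$ and $w\in\forall_0\exists_1^{\,*}$.
\end{enumerate}
The same is true of countable satisfiability and, when $\{\alpha,\beta\}\not\subseteq\F$, of general satisfiability. The undecidable cases remain so with $\mathcal O(1)$ distinct choice terms.
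\end{theorem}

For the lower bounds we use \emph{domino systems} $(\Delta,\op H,\op V,\delta_0)$, where $\Delta$ is finite, $\op H,\op V\subseteq\Delta^2$, and $\delta_0\in\Delta$. A \emph{tiling} is a map $\tau\colon\mathbb N^2\to\Delta$ such that $\tau(0,0)=\delta_0$ and, for all $i,j$,
\[
(\tau(i,j),\tau(i+1,j))\in\op H,\qquad(\tau(i,j),\tau(i,j+1))\in\op V.
\]
Tilings of a square are defined likewise. Given a domino system and $n$ in unary, it is NEXPTIME-complete to decide whether $\{0,\dots,2^n-1\}^2$ has a tiling (see~\cite[Section~6.1]{BGG97}).

\subsubsection{\WARP-semantics}

By Lemma~\ref{repr}, all sets $\F\supseteq\{\alpha,\beta\}$ define the same semantics. We first show that universal formulae cannot force long chains of preferences. The argument needs only transitivity, and will be used again in the next subsection.

\begin{lemma}\label{prune}
Let $\varphi=\forall v_1\cdots\forall v_r\,\psi$ be a universal formula of size $n$, and put $D=n2^n+1$. Suppose that $\varphi$ has a model on $U$ whose choice is $\max_\succ$ for a strict partial order $\succ$. Then $\varphi$ holds in the restriction of this model to a set $V\subseteq U$ in which every chain has at most $2^nD$ items.
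\end{lemma}

\begin{proof}
Call $u$ \emph{deep} if there is a chain $u_1\succ\dots\succ u_D\succ u$ of items with the profile of $u$. Let $V$ be the set of items that are not deep. It contains $c(U)$ and the values of the free individual variables. A chain in $V$ has at most $D$ items of each profile, which gives the bound.

Every deep $u$ has a witnessing chain inside $V$. Indeed, let $u'$ be maximal among the deep items that have the profile of $u$ and are equal to or above $u$. A witnessing chain for $u'$ lies above $u$, and it lies in $V$ by maximality.

Fix values of $v_1,\dots,v_r$ over $V$. For each deep $u$, its chain in $V$ contains $n+1$ items $w_0\succ\dots\succ w_n$ that belong to the values of exactly the same $v_i$. These $v_i$ are set variables, as $n+1\geq2$. Add $u$ to their values. Having done this for all deep $u$, we obtain an assignment over $U$, which satisfies $\psi$ by hypothesis.

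\smallskip
\textsc{Claim.} If $T$ is a term of $\psi$ in which $c$ is nested to depth at most $d\le n$, then $w_d,\dots,w_n,u$ are all inside or all outside the value of $T$.

This is clear for variables and is preserved by the Boolean operators. If $w_d,\dots,w_n,u$ are outside $T$, they are outside $c(T)$. If they are inside $T$, then $w_d$ dominates the others, so $w_{d+1},\dots,w_n,u$ are outside $c(T)$. The claim follows by induction.
\smallskip

Thus each deep $u$ has a companion $w_n\in V$ that lies above it and belongs to the same terms of $\psi$. By transitivity, an item dominated by a member of $T$ is therefore dominated by a member of $T\cap V$. By induction, the value of each term over $V$ is the intersection with $V$ of its value over $U$. An atom refuted by a deep item is also refuted by its companion. So all atoms keep their truth values, and $\psi$ holds over $V$.
\end{proof}

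\begin{theorem}\label{warp}
Under the \WARP-semantics:
\begin{enumerate}[label=(\alph*),nosep]
\item finite and countable satisfiability are decidable for arbitrary formulae;
\item every satisfiable universal formula of size $n$ has a model with $2^{\mathcal O(n)}$ items, and satisfiability of universal formulae is NEXPTIME-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Well-order each level and concatenate the levels. Let $S$ be the set of their first items. Then $u$ has smaller level than $w$ if and only if $u<s\le w$ for some $s\in S$. Conversely, every subset $S$ of a nonzero ordinal defines levels by this rule. So membership in any term is first-order definable from $<$, $S$, and the variables. Satisfiability thus reduces to that of a monadic second-order sentence in a finite, respectively countable, ordinal. Both problems are decidable~\cite{Buc60,BS73}.

(b) \emph{(Small model)} By Lemma~\ref{prune}, a satisfiable $\forall v_1\cdots\forall v_r\,\psi$ has a model on a set $V$ with at most $2^nD$ levels. Group the items with the same level and profile into \emph{cells}. Form $V'$ by keeping $n+1$ items of each cell, or the whole cell if it is smaller. Then $|V'|=2^{\mathcal O(n)}$.

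Given values of the $v_i$ over $V'$, let $\pi\colon V\to V'$ fix $V'$ and send each discarded item to an item of its cell that is not the value of an individual variable. As $\pi$ preserves levels and profiles, Remark~\ref{pull} applies to the preimage assignment. So $\psi$ holds over $V'$.

\emph{(Upper bound)} Guess such a model. To search for values of the $v_i$ falsifying $\psi$, scan the items by increasing level, deciding for each one which $v_i$ contain it. Keep a record of:
\begin{itemize}[nosep]
\item for each choice term $c(T)$, whether an item of $T$ has been met at an earlier level, and whether one has been met at the current level;
\item the atoms refuted so far, and the individual $v_i$ already assigned.
\end{itemize}
The record has $\mathcal O(n)$ bits. Together with the current decision it determines which terms contain the current item, and hence the next record. So the search is a reachability problem in a graph of size $2^{\mathcal O(n)}$, which we solve deterministically.

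\emph{(Lower bound)} Given a domino system and $n$, take set variables $W$, $P_1,\dots,P_{2n}$, and $C_\delta$ for $\delta\in\Delta$. The bits $x\in P_i$ give each $x\in W$ an address in $\{0,\dots,2^n-1\}^2$. State that $W$ is the disjoint union of the $C_\delta$ and that $\emptyset\ne W\setminus\bigcup_iP_i\subseteq C_{\delta_0}$.

State also the following, for all $x\in W$ whose address has a right neighbor and all $Y_1,\dots,Y_{2n}$. If each $Y_i$ equals $P_i$ or $W\setminus P_i$ according as bit $i$ of that neighbor is $1$ or $0$, then
\[
\bigvee\nolimits_{(\delta,\delta')\in\op H}\Big(x\in C_\delta\ \wedge\ \emptyset\ne W\cap\bigcap\nolimits_iY_i\subseteq C_{\delta'}\Big).
\]
Do the same for upper neighbors and $\op V$. The result is a universal formula of polynomial size. A tiling of the square gives a model with one item per address. Conversely, in any model, induction from the origin shows that each address occurs and has a single color, and these colors form a tiling.
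\end{proof}

\subsubsection{Quasi-transitive semantics}

\begin{theorem}\label{qt}
Under the $\{\alpha,\gamma,\rho\}$-semantics, every satisfiable formula of size $n$ with prefix in $\forall_1^{\,*}$ has a model with at most $\tow(2^{\mathcal O(n)})$ items. Hence satisfiability of such formulae is in TOWER.
\end{theorem}

\begin{proof}
By Lemmas~\ref{repr} and~\ref{prune}, there is a model given by a strict partial order $(V,\succ)$ whose chains have at most $h=2^nD$ items. Define recursively
\[
\pi(u)=\big(\text{profile of }u,\ \{\pi(w):w\succ u\}\big),
\]
and let $V'$ be the range of $\pi$. Put $t'\succ't$ if $t'$ belongs to the second component of $t$. This relation is irreflexive, and it is transitive because $\succ$ is.

For $A\subseteq V'$, some member of $\pi^{-1}A$ dominates $u$ if and only if some member of $A$ dominates $\pi(u)$. Hence $\max_\succ\pi^{-1}A=\pi^{-1}\max_{\succ'}A$. Interpret the free variables over $V'$ according to the profiles. All bound variables are set variables, so any values for them over $V'$ have legitimate preimages over $V$. By Remark~\ref{pull}, the formula holds over $V'$.

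Let $N_j$ count the values $\pi(u)$ for which no chain of $j$ items lies above $u$. Then $N_0=0$, $N_{j+1}\le2^{n+N_j}$, and $|V'|=N_h$. This gives the bound, and exhaustive search gives the procedure.
\end{proof}

\begin{corollary}
Given a finite set $\Sigma$ of universal sentences and a universal sentence $\sigma$, one can decide whether every \WARP-choice satisfying $\Sigma$ satisfies $\sigma$. If the sentences quantify over menus only, the same holds for $\{\alpha,\gamma,\rho\}$-choices. In both cases, a false implication has a finite counterexample.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{warp}(b) or Theorem~\ref{qt} to the conjunction of $\Sigma$ and the negated matrix of $\sigma$.
\end{proof}

\subsubsection{Unrestricted semantics}

Let $\F=\emptyset$. A \emph{weak model} is defined like a model, except that $\pow(U)$ is replaced by a Boolean subalgebra $\mathfrak A$ containing all singletons. The choice maps $\mathfrak A$ to $\mathfrak A$, and set variables range over $\mathfrak A$. To avoid a clash of terms, we call the minimal nonempty members of a finite subalgebra its \emph{regions}.

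\begin{lemma}\label{fmp}
If $\varphi=\forall x\,\exists Y_1\cdots\exists Y_r\,\psi$, with $\psi$ unquantified, has a weak model, then it has a finite model.
\end{lemma}

\begin{proof}
Let $c(T_1),\dots,c(T_m)$ be the choice terms of $\psi$. For each $u\in U$ fix witnesses for the $Y_i$ at $x=u$, and let $T^u$ be the resulting value of a term $T$ of $\psi$.

\emph{Step 1: the ground set.} Choose finite subalgebras $\fB_0\subseteq\dots\subseteq\fB_{m+1}$ of $\mathfrak A$ such that $\fB_0$ contains the values of the free variables, $c[\fB_k]\subseteq\fB_{k+1}$, and every region of every $\fB_k$ is a singleton or infinite. The last condition is met by splitting all finite regions at each stage.

Let $U_0$ be the union of the singleton regions of $\fB_{m+1}$. Let $\fD$ be the finite algebra generated by $\fB_{m+1}$ and all $T^u$ with $u\in U_0$. Pick one representative in each region of $\fD$ disjoint from $U_0$. For a large $N\ge3$, let $V$ consist of $U_0$ and $N$ copies of each representative. Let $\pi\colon V\to U$ fix $U_0$ and send copies to their originals. Then $\pi^{-1}$ is injective on $\fD$. Interpret the free variables by their $\pi$-preimages.

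\emph{Step 2: a map $\pi_a\colon V\to U$ for each $a\in V$.} For $a\in U_0$ put $\pi_a=\pi$. Otherwise let $u=\pi(a)$. By the pigeonhole principle there is $k=k(u)\in\{1,\dots,m+1\}$ such that no $T_i^u$ lies in $\fB_k\setminus\fB_{k-1}$. Thus
\begin{equation}\label{closed}
T_i^u\in\fB_k\imp c(T_i^u)\in\fB_k.
\end{equation}
Let $\fC_u$ be generated by $\fB_k$, $\{u\}$, and all $T^u$. Let $R_u$ contain one item of each region of $\fC_u$. Put $\pi_a(a)=u$. For $b\ne a$, draw $\pi_a(b)$ uniformly from $(R_u\cap E)\setminus\{u\}$, where $E$ is the region of $\fB_k$ containing $\pi(b)$. This set is nonempty, because the region containing $u$ is infinite. All draws are independent. By construction,
\begin{equation}\label{agree}
\pi_a^{-1}\{u\}=\{a\},\qquad\pi_a^{-1}B=\pi^{-1}B\quad\text{for }B\in\fB_k.
\end{equation}

\emph{Step 3: avoiding collisions.} Put $A_{a,i}=\pi_a^{-1}T_i^{\pi(a)}$. Call $(a,i)$ \emph{private} if $a\notin U_0$ and $T_i^u\notin\fB_{k(u)}$, where $u=\pi(a)$. We claim that for large $N$ some outcome satisfies:
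\begin{enumerate}[label=(\Alph*),nosep]
\item for $a\notin U_0$, the range of $\pi_a$ is $R_{\pi(a)}$;
\item if $(a,i)$ is private, then $A_{a,i}$ differs from every $\pi^{-1}B$ with $B\in\fD$, and from every private $A_{b,j}$ with $b\ne a$.
\end{enumerate}
Let $q$ bound the finitely many numbers $|R_u|$. It does not depend on $N$. Put $\varepsilon=(1-1/q)^{N-1}$. An infinite region of $\fB_k$ contains a representative, so at least $N-1$ draws of $\pi_a$ are made in it. Items of singleton regions are fixed by $\pi_a$. Hence a given item of $R_u$ is missed with probability at most $\varepsilon$.

Call a private pair $(a,i)$ \emph{split} if, for some region $E$ of $\fB_k$, the set $E\setminus\{u\}$ meets both $T_i^u$ and its complement. Then $E$ is infinite, and $(R_u\cap E)\setminus\{u\}$ also meets both. So $A_{a,i}$ equals any given set with probability at most $\varepsilon$. By independence, the same bound holds for the event $A_{a,i}=A_{b,j}$ when $b\neq a$.

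If a private pair is not split, then $T_i^u=B\mathbin\triangle\{u\}$ with $B\in\fB_k$, and $A_{a,i}=(\pi^{-1}B)\mathbin\triangle\{a\}$ by~\eqref{agree}. Since $N\ge3$, neither $\{a\}$ nor $\{a,b\}$ is a union of fibers of $\pi$. So every violation of (B) involves a split pair.

Altogether, (A) or (B) fails with probability $\mathcal O(N^2\varepsilon)$, which tends to $0$. Fix an outcome satisfying both. By (A), $\pi_a^{-1}$ is injective on $\fC_{\pi(a)}$ for $a\notin U_0$.

\emph{Step 4: the choice.} Prescribe
\[
c'(A_{a,i})=\pi_a^{-1}c\big(T_i^{\pi(a)}\big).
\]
For pairs that are not private, this has the form $c'(\pi^{-1}B)=\pi^{-1}c(B)$ with $B,c(B)\in\fD$, by~\eqref{closed}, \eqref{agree}, and the definition of $\fD$. These prescriptions are compatible, as $\pi^{-1}$ is injective on $\fD$. By (B), a private $A_{a,i}$ can coincide only with sets $A_{a,j}$ for the same $a$, and then $T_i^{\pi(a)}=T_j^{\pi(a)}$. So $c'$ is well defined. By injectivity, it selects a nonempty subset of each nonempty $A_{a,i}$. Extend it by $c'(A)=A$ elsewhere.

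Given $a\in V$, put $x=a$ and take the $\pi_a$-preimages of the witnesses for $\pi(a)$. By induction, each term $T$ has the value $\pi_a^{-1}T^{\pi(a)}$. By injectivity all atoms keep their truth values, so $\psi$ holds.
\end{proof}

\begin{theorem}\label{unr}
Under the unrestricted semantics, every satisfiable formula with prefix in $\forall_0\exists_1^{\,*}$ has a finite model, and satisfiability of such formulae is decidable.
\end{theorem}

\begin{proof}
Up to isomorphism, the weak models of a formula are the models of a two-sorted first-order sentence: add extensionality, the existence of singletons and Boolean combinations, and the conditions defining a choice. By G\"odel's completeness theorem, the formulae with no weak model are recursively enumerable. So are those with a finite model. For the given prefixes these two sets are complementary, by Lemma~\ref{fmp}.
\end{proof}

\subsubsection{The undecidable cases}

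A \emph{machine} is a deterministic Turing machine started on a blank one-way infinite tape, in a nonhalting state. It accepts, rejects, or runs forever. A tiling is \emph{$s$-stable} if $\tau(i,j)=\tau(\min(i,s),\min(j,s))$ for all $i,j$. We recall the standard encoding.

\begin{lemma}\label{domino}
From a machine one can compute in polynomial time a domino system that has no tiling if the machine rejects, and has a $(t+2)$-stable tiling if it accepts within $t$ steps.
\end{lemma}

\begin{proof}
Let halting configurations repeat forever. Let $a_{i,j}$ be the content of cell $i$ at time $j$, including the state if the head is there, and let $a_{-1,j}=\#$. Then $a_{i,j+1}=f(a_{i-1,j},a_{i,j},a_{i+1,j})$ for a local rule $f$.

The tiles are the tuples $(a,b,d,\epsilon)$ of three contents without the rejecting state and one bit, with $\delta_0=(\#,a_{0,0},\text{blank},1)$. To the right of $(a,b,d,\epsilon)$ allow $(b,d,e,\epsilon)$, where $e$ is blank if $\epsilon=1$. Above it allow $(a',f(a,b,d),d',0)$, where $a'=\#$ if $a=\#$. By induction on the rows, the only candidate for a tiling is $\tau(i,j)=(a_{i-1,j},a_{i,j},a_{i+1,j},\epsilon)$, with $\epsilon=1$ exactly when $j=0$. It is a tiling if and only if the machine never rejects, and it is $(t+2)$-stable if the machine accepts within $t$ steps.
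\end{proof}

Say that a prefix $w$ \emph{encodes tilings} under $\F$ if from each domino system one can compute a formula of $\BSTC[w]$, with $\mathcal O(1)$ distinct choice terms, such that under the $\F$-semantics:
\begin{itemize}[nosep]
\item \emph{(Soundness)} if the formula has a model, there is a tiling;
\item \emph{(Completeness)} if there is an $s$-stable tiling for some $s$, the formula has a finite model.
\end{itemize}
Accepting and rejecting machines are recursively inseparable. So, by Lemma~\ref{domino}, all three satisfiability problems for such a prefix are undecidable.

Below, a gate is a term whose target is a specified free variable and whose key is a fresh free variable. We write $\Gamma$ for the set of triples $(\delta,\delta',\delta'')$ with $(\delta,\delta')\in\op H$ and $(\delta,\delta'')\in\op V$.

\begin{theorem}\label{menus}
Let $\{\alpha,\beta\}\not\subseteq\F$ and $\F\ne\{\alpha,\gamma,\rho\}$. Each of the prefixes $\forall_1$, $\forall_0\exists_0$, and $\forall_0\forall_0$ encodes tilings under $\F$.
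\end{theorem}

\begin{proof}
We describe the terms together with their intended meaning for an $s$-stable tiling $\tau$. The layers are disjoint copies of
\[
N=\{0,\dots,s\},\qquad P=\{(i,j):i\le j\le s\},\qquad Q=\{0,\dots,s\}^2,
\]
together with further copies $N'$ of $N$ and $P',P''$ of $P$. The arcs $p,q\colon P\to N$ are the two projections. The arcs $\op{col},\op{row}\colon N\to Q$ relate $i$ to all pairs with first, respectively second, coordinate $i$. The arc $\op{ne}\colon P\to P''$ relates each item to the copies of all other items.

Define $\iota(i)=\min(i+1,s)$ on $N$. On $P$, define $\sigma(i,j)=(i+1,j)$ for $i<j$, $\sigma(j,j)=(0,j+1)$ for $j<s$, and $\sigma(s,s)=(s,s)$. For $(f,L)\in\{(\iota,N),(\sigma,P)\}$, take an arc $f'\colon L\to L'$ relating each $x\neq f(x)$ to the copy of $f(x)$, and an arc $b_L\colon L'\to L$ relating copies to originals. With a variable $F_f$ for the set of fixed points, the term
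\[
f(X):=b_L(f'(X))\cup(X\cap F_f)
\]
denotes the image of $X\subseteq L$. Neither $\iota$ nor $\sigma$ has a cycle other than a fixed point, so the network is acyclic.

Take further variables $o$, $Z$, and $C_\delta$, intended as $(0,0)\in P$, $\{0\}\subseteq N$, and the pairs in $Q$ of color $\delta$. Put
\begin{align*}
t_\delta(A,B)&:=\ \emptyset\ne\op{col}(A)\cap\op{row}(B)\subseteq C_\delta,\\
\op{Fit}(A,B)&:=\ \bigvee\nolimits_{\Gamma}\big(t_\delta(A,B)\wedge t_{\delta'}(\iota A,B)\wedge t_{\delta''}(A,\iota B)\big).
\end{align*}
Let $\Theta(X)$ be the conjunction of $\op{Fit}(pX,qX)$, $\op{Fit}(qX,pX)$, and
\begin{align}
pX\ne qX&\imp p\sigma X=\iota pX\ \wedge\ q\sigma X=qX,\label{step1}\\
pX=qX\ne\iota qX&\imp p\sigma X=Z\ \wedge\ q\sigma X=\iota qX.\label{step2}
\end{align}
Let $I$ state that the $C_\delta$ are pairwise disjoint, $o\in P$, $p\{o\}=q\{o\}=Z$, and $t_{\delta_0}(Z,Z)$. Let $G(X)$ be $\emptyset\ne X\subseteq P\wedge\op{ne}(X)\ne P''$. The three formulae are the prenex forms of
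\begin{align*}
&I\wedge G(\{o\})\wedge\forall X\,\big(G(X)\imp\Theta(X)\wedge G(\sigma X)\big),\\
&I\wedge\forall x\,\exists y\,\big(x\in P\imp\Theta(\{x\})\wedge y\in P\wedge\sigma\{x\}=\{y\}\big),\\
&I\wedge\forall x\,\forall y\,\big(x\in P\imp\Theta(\{x\})\wedge\emptyset\ne\sigma\{x\}\subseteq P\wedge(y\in\sigma\{x\}\imp\sigma\{x\}=\{y\})\big).
\end{align*}
Their choice terms do not depend on the domino system.

\emph{(Completeness)} Apply Theorem~\ref{lifting} to the network. Then $G$ holds exactly of the singleton subsets of $P$, and $\Theta$ holds of them by the stability of $\tau$. So all three formulae are true.

\emph{(Soundness)} In any model of one of the formulae, $\Theta(X_k)$ holds for all $X_k=\sigma^k\{o\}$. Put $A_i=\iota^iZ$, and let $J$ be the set of $j$ for which $A_0,\dots,A_j$ are distinct. Then $J$ is an initial segment of $\mathbb N$, and every $A_i$ equals some $A_j$ with $j\in J$.

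By~\eqref{step1} and~\eqref{step2}, the sequence $(pX_k,qX_k)$ passes from $(A_i,A_j)$ to $(A_{i+1},A_j)$ when $i<j\in J$, and from $(A_j,A_j)$ to $(A_0,A_{j+1})$ when $j+1\in J$. It starts at $(A_0,A_0)$, so it visits $(A_i,A_j)$ for all $i\le j$ in $J$. Hence $\op{Fit}(A_i,A_j)$ holds for all $i,j\in\mathbb N$. Let $\tau(i,j)$ be the unique $\delta$ with $t_\delta(A_i,A_j)$. This is a tiling.
\end{proof}

With a single individual quantifier, we can no longer say directly that a term denotes a singleton. Lemma~\ref{mono} allows any one of the axioms to do this for us.

\begin{theorem}\label{items}
Let $\{\alpha,\beta\}\not\subseteq\F$ and $\F\ne\emptyset$. Each of the prefixes $\forall_0$, $\forall_1\exists_0$, and $\forall_1\exists_1$ encodes tilings under $\F$.
\end{theorem}

\begin{proof}
Take variables $L_0,L_1,L_2$, and $C_\delta$. Take gates $e_i,h_i,v_i\colon L_i\to L_{i+1}$ for $i=0,1$, and $\op{ne}\colon L_1\to L_2$. In kinds I--III take also a gate $b\colon L_1\to L_0$. Let $\psi_0(X)$ be the conjunction of
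\begin{gather}
gX\ne\emptyset\ \wedge\ \op{ne}(gX)\ne L_2\qquad\text{for }g\in\{e_0,h_0,v_0\},\label{single}\\
h_1e_0X=e_1h_0X,\qquad v_1e_0X=e_1v_0X,\qquad h_1v_0X=v_1h_0X,\label{comm}\\
\bigvee\nolimits_\Gamma\big(e_0X\subseteq C_\delta\wedge h_0X\subseteq C_{\delta'}\wedge v_0X\subseteq C_{\delta''}\big).\label{color}
\end{gather}
Let $\psi_1(X)$ be the conjunction of
\begin{gather}
e_1X\ne\emptyset,\qquad e_1X\cap e_1(L_1\setminus X)=\emptyset,\qquad e_1X\cup\op{ne}(X)=L_2,\label{sep}\\
bX\ne\emptyset\ \wedge\ e_0bX\subseteq X\qquad\text{(in kinds I--III only).}\label{back}
\end{gather}
For each gate term $g(T)$ displayed in $\psi_i$, add the conjunct $\mu_g(T)$ to $\psi_i$. Let $I$ state that the $C_\delta$ are pairwise disjoint, $C_{\delta_0}\cap L_1\ne\emptyset$, $L_0\ne\emptyset$, and $e_0L_0=L_1$. Our formula is
\begin{equation}\label{phi}
I\wedge\forall x\,\psi(\{x\}),\qquad\text{where }\ \psi(X):=\bigwedge\nolimits_{i=0,1}\big(X\subseteq L_i\imp\psi_i(X)\big).
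\end{equation}
Again its choice terms do not depend on the domino system.

\emph{(Completeness)} Let the $L_i$ be three copies of $\{0,\dots,s\}^2$. Let $e_0,e_1,b$ carry the identity between copies, and let $\op{ne}$ carry inequality. Let $h_i$ and $v_i$ add one to the first and second coordinate, respectively, truncating at $s$. Color $L_1$ by the tiling. Without $b$ the network is stratified, so Theorem~\ref{lifting} applies in every kind and gives a finite model.

\emph{(Soundness)} Consider any model. The side conditions needed below for Lemma~\ref{mono} are among those added to $\psi_0$ and $\psi_1$.

For distinct $y,y'\in L_1$ we have $e_1\{y'\}\subseteq e_1(L_1\setminus\{y\})$. By~\eqref{sep}, the sets $e_1\{y\}$ are therefore nonempty and pairwise disjoint, and
\[
\op{ne}\{y\}\cup\op{ne}\{y'\}=L_2\qquad\text{for }y\ne y'.
\]
Let $x\in L_0$ and $g\in\{e_0,h_0,v_0\}$. If $g\{x\}$ had two items, Lemma~\ref{mono} would give $\op{ne}(g\{x\})=L_2$, contrary to~\eqref{single}. So $e_0,h_0,v_0$ induce functions $L_0\to L_1$.

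The function $e_0$ is onto. In kind IV this follows from $e_0L_0=L_1$ and preservation of unions. In the other kinds, given $y\in L_1$, pick $x\in b\{y\}$. Then $e_0\{x\}\subseteq e_0b\{y\}\subseteq\{y\}$ by~\eqref{back}.

For each $y\in L_1$ choose $x$ with $e_0(x)=y$, and put $h(y)=h_0(x)$ and $v(y)=v_0(x)$. The first two equations of~\eqref{comm} give $h_1\{y\}=e_1\{hy\}$ and $v_1\{y\}=e_1\{vy\}$ for all $y\in L_1$. With the third, we get
\[
e_1\{hvy\}=h_1\{vy\}=v_1\{hy\}=e_1\{vhy\}.
\]
Hence $h$ and $v$ commute. Pick $y_0\in C_{\delta_0}\cap L_1$. By~\eqref{color}, the colors of the items $h^iv^jy_0$ form a tiling.

Finally, $\forall x\,\psi(\{x\})$ is equivalent to
\[
\forall X\,\exists Y\,\big(X=\emptyset\ \vee\ \emptyset\ne Y\subsetneq X\ \vee\ \psi(X)\big),
\]
and to the same formula with $\exists y$ and $\{y\}$ in place of $\exists Y$ and $Y$. This gives the other two prefixes.
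\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{(Sufficiency)} Apply Theorems~\ref{warp}, \ref{qt}, and~\ref{unr}.

\emph{(Necessity)} Suppose that (i)--(iii) fail. Since dummy quantifiers can be inserted, it suffices to find a subsequence of $w$ that encodes tilings. If $\F=\emptyset$, then $w$ has a subsequence $\forall_1$, $\forall_0\forall_0$, or $\forall_0\exists_0$, and Theorem~\ref{menus} applies. If $\F=\{\alpha,\gamma,\rho\}$, then $w$ has a subsequence $\forall_0$, $\forall_1\exists_0$, or $\forall_1\exists_1$, and Theorem~\ref{items} applies. For the remaining ten sets $\F$, one of the two theorems applies to the first letter of $w$.
\end{proof}

\subsubsection{A matching lower bound for the quasi-transitive semantics}

By Theorems~\ref{qt} and~\ref{items}, under this semantics universal quantifiers over menus cannot in general simulate one over items. They can do so on layers whose size is bounded by a tower of exponentials.

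\begin{theorem}
Under the $\{\alpha,\gamma,\rho\}$-semantics, satisfiability of formulae with prefix in $\forall_1^{\,*}$ is TOWER-complete. It is TOWER-hard already for $\BSTC[\forall_1]$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{qt}. Fix a problem in TOWER. From an instance one can compute in elementary time a number $m\ge1$ and a machine that decides this instance within $t$ steps, where $(t+3)^2\le\tow(m)$. Consider the domino system of Lemma~\ref{domino} and the formula~\eqref{phi}. We keep $I$ and replace, separately for $i=0,1$, the requirement that $\psi_i(\{x\})$ hold for all $x\in L_i$.

Take new variables $z,M_0,\dots,M_{m-1}$, put $M_m=L_i$, and take gates $\op{in}_j,\op{out}_j\colon M_j\to M_{j+1}$ for $j<m$. Write $W_j$ for $W\cap M_j$. Let $S_0(W)$ be $W_0\ne\emptyset$, and let $S_{j+1}(W)$ be
\[
W_{j+1}\ne\emptyset\ \wedge\ W_{j+1}\cap\big(\op{in}_j(M_j\setminus W)\cup\op{out}_j(W_j)\big)=\emptyset.
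\]
State that $M_0=\{z\}$, that the $M_j$ are pairwise disjoint, that $\op{in}_j\emptyset=\op{out}_j\emptyset=\emptyset$, and that
\begin{equation}\label{tower}
\forall W\,\Big(\big(S_m(W)\imp\psi_i(W_m)\big)\wedge\bigwedge_{j<m}\big(S_j(W)\imp\op{in}_jW_j\cap\op{out}_jW_j=\emptyset\big)\Big).
\end{equation}
The two copies of~\eqref{tower} can share their quantifier.

\emph{(Completeness)} If the machine accepts, take the network of Theorem~\ref{items} with $|L_i|=(t+3)^2$. Add layers with $|M_j|=\tow(j)$ for $j<m$. Assign distinct codes $\op{code}(y)\subseteq M_j$ to the items $y\in M_{j+1}$. Let $\op{in}_j$ relate $x$ to $y$ when $x\in\op{code}(y)$, and let $\op{out}_j$ do so when $x\notin\op{code}(y)$. The network is stratified, so Theorem~\ref{lifting} applies.

If $S_{j+1}(W)$ holds, every $y\in W_{j+1}$ has $\op{code}(y)=W_j$. Thus, for every $j$, $S_j(W)$ implies that $W_j$ is a singleton, and~\eqref{tower} holds.

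\emph{(Soundness)} In any model, the new gates preserve all unions, by Lemma~\ref{mono} and the conditions on $\emptyset$. We show by induction on $j$ that for every $y\in M_j$ there is $W$ with $W_j=\{y\}$ and $S_j(W)$. This is clear for $j=0$.

For $y\in M_{j+1}$, let $X=\{x\in M_j:y\in\op{in}_j\{x\}\}$. Then $y\notin\op{in}_j(M_j\setminus X)$. By the induction hypothesis and~\eqref{tower}, $\op{in}_j\{x\}$ and $\op{out}_j\{x\}$ are disjoint for every $x\in M_j$. So $y\notin\op{out}_j(X)$, and $W=X\cup\{y\}$ is as required.

For $j=m$ we conclude that $\psi_i(\{y\})$ holds for all $y\in L_i$. So~\eqref{phi} holds, a tiling exists, and the machine accepts.
\end{proof}

\section{Conclusions}\label{concl}

We have determined which prefixes with a universal quantifier can be added to $\BSTC$ without losing decidability over finite or countable ground sets, for every combination of $(\alpha)$, $(\beta)$, $(\gamma)$, and $(\rho)$. Universal quantification over menus is decidable exactly when these axioms force the maximization of a transitive strict preference. One universal quantifier over items is decidable only at the two extremes, under \WARP\ and under no axiom.

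Three questions remain. Theorem~\ref{unr} gives no explicit complexity bound. Under \WARP, we have treated uncountable ground sets only for universal formulae; the translation in Theorem~\ref{warp}(a) leads in general to the monadic theory of arbitrary ordinals. Finally, for $\F=\{\alpha,\gamma\}$ and $\F=\{\alpha,\gamma,\rho\}$, some of our arguments on infinite ground sets use $(\gamma)$ for arbitrary unions, and the classification might differ for its two-menu version.

\end{document}
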